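# The Consistency Theorem for Shape-Constrained Kernel Density Estimators: Elementary Proofs, a Refutation, and a Partial Repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit Theorem 2 of Du, Parmeter, and Racine (2024), which compares a shape-constrained kernel density estimator with the unconstrained one. We work with independent observations and impose the constraints in the interior of the support. Part i) has a short proof. Parts ii) and iii) cannot be proved as stated: their hypotheses are contradictory in dimensions above one, and in dimension one their conclusions fail whenever their hypotheses hold. After repairing the contradictory hypothesis, we prove both conclusions in dimensions three and higher. In dimensions one and two, under a mild extra Hölder condition on the kernel, we prove the claimed rate in the $L_2$-norm. Under that condition we also find the best uniform rate that any weights can attain in dimension one. It exceeds the claimed rate by a factor $\sqrt{\log n}$.

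## 1 Introduction

A kernel density estimate can be made monotone or convex by changing the weights attached to the observations. Hall and Presnell (1999) develop this idea, Hall and Huang (2001, 2002) apply it to monotone regression and unimodal densities, and Du, Parmeter, and Racine (2024), henceforth DPR, treat general constraints on the derivatives of a density. The main theorem of DPR, their Theorem 2, bounds how far reweighting moves the estimate. Its proof uses three lemmas and a strong approximation by Brownian bridges.

We set out to simplify that proof at full strength. This is impossible, because the theorem is false in dimension one. Near a point where the constraint binds, noise dominates on polynomially many disjoint kernel windows. The worst window forces a correction that is larger, by a factor $\sqrt{\log n}$, than the theorem permits. We therefore prove the part that is true, refute the rest, and supply replacements. Apart from the Borel–Cantelli lemma, the only probabilistic tools are the Bernstein and Berry–Esseen inequalities.

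Several ingredients are borrowed. The argument for part i) is standard; see Silverman (1978) for uniform consistency of derivative estimates, and Lopuhaä and Musta (2019, Lemma B.1) for a similar application. Logarithmic growth of the maximal error goes back to Bickel and Rosenblatt (1973). Dümbgen and Spokoiny (2001) detect shape violations with local test functions, and Cheng and Hall (1999) study the effect of a shoulder in the density on mode testing. Comparing the optimal weights with explicit feasible weights is the strategy of Hall and Huang (2001) and DPR. Their comparison weights add a smooth function to overcome the noise. Ours remove the noise by post-stratification, a survey sampling device (Holt and Smith 1979). We know of no earlier correction of DPR's theorem.

Section 2 defines the estimator and recalls the claim, Section 3 states the results, and Section 4 concludes. Section 5 contains the proofs. Our references to DPR follow the journal's preprint version and its supplement.

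## 2 The Constrained Estimator

Let $X_1,X_2,\ldots$ be independent draws from a density $f$ on $\mathbb R^r$. Put $K_h(x)=h^{-r}K(x/h)$ and
$$\tilde f(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat f(x|p)=\sum_{i=1}^np_iK_h(x-X_i).$$
Let $g\mapsto g^{\mathcal D}$ be a finite vector of linear differential operators with constant coefficients and maximal order $d$. Statements about $g^{\mathcal D}$ are read componentwise. Real weights $p$ are *feasible* if $\sum_ip_i=1$ and $\hat f^{\mathcal D}(\cdot|p)\ge0$ on a given compact box $\mathcal J$ with nonempty interior.

### 2.1 Choice of the Weights

The constrained estimator is $\hat f=\hat f(\cdot|\hat p)$, where $\hat p$ minimizes DPR's criterion (2.6),
$$D_{CM}(p)=\int\{\hat f(x|p)-\tilde f(x)\}^2\,dx,$$
over feasible weights. The $X_i$ are almost surely distinct, and distinct translates of $K_h$ are linearly independent (take Fourier transforms near the origin). Hence $D_{CM}$ is a positive definite quadratic form in the $p_i-1/n$. The minimizer exists and is unique whenever feasible weights exist.

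### 2.2 Assumptions and the Claimed Theorem

**Assumption A1.**

i) The density $f$ is continuous and positive on a compact box $\mathcal I$ whose interior contains $\mathcal J$.

ii) The function $f^{\mathcal D}$ exists near $\mathcal J$, in the weak sense, and is continuous at every point of $\mathcal J$.

iii) The kernel $K$ is a symmetric density supported in $[-1,1]^r$. Its derivatives that occur in $\mathcal D$ are Hölder continuous with exponent $\alpha\in(0,1]$.

iv) The bandwidth satisfies $h\asymp n^{-1/(3r+2d)}$.

This is DPR's Assumption A1 for a random sample. We leave aside their alternative of observations on a fixed grid, which are not drawn from $f$. We have also made explicit that $\mathcal J$ avoids the boundary, since otherwise even part i) fails. Indeed, for $f(x)=(2+x)/4$ on $\mathcal J=[-1,1]$ and the biweight kernel, $\tilde f'(1)<0$ once an observation falls in $(1-h,1)$.

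For the binding case, relabel coordinates so that DPR's interior hyperplane subset is $\mathcal X_0=\{x\in\mathcal J:x_1=z\}$, with $z$ interior to the first side of $\mathcal J$. Write $t(x)=|x_1-z|$.

**Assumption A2.** The function $f^{\mathcal D}$ is positive on $\mathcal J\setminus\mathcal X_0$ and twice continuously differentiable near $\mathcal X_0$. On $\mathcal X_0$, it vanishes together with its gradient, and $\partial_1^2f^{\mathcal D}\ne0$.

DPR's Theorem 2 makes three claims under A1.

i) If $f^{\mathcal D}>0$ on $\mathcal J$, then almost surely $\hat p_i=1/n$ for all $i$ and all large $n$.

ii) If A2 holds and the Hessian of $f^{\mathcal D}$ is nonsingular on $\mathcal X_0$, then $\sup_{\mathcal J}|\hat f-\tilde f|=O_p(h^{d+(r+1)/2})$.

iii) Under the hypotheses of ii), there are $\Theta=O_p(h^{d+r+1})$ and $Z_1=O_p(1)$ such that $|\hat f/\tilde f-1|\le\Theta$ at all $x\in\mathcal J$ with $t(x)>Z_1h^{(r+1)/4}$.

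The gradient of $f^{\mathcal D}$ vanishes along $\mathcal X_0$, so its derivatives along $\mathcal X_0$ vanish too. Thus $\partial_1^2f^{\mathcal D}$ is the only entry of the Hessian that can be nonzero there. For $r\ge2$ the Hessian is singular, and ii) and iii) are vacuous. Assumption A2 alone is the natural repair. For $r=1$ it is exactly DPR's hypothesis.

## 3 Theoretical Properties

*Eventually* means with probability one for all sufficiently large $n$. The letters $c,C$ denote positive nonrandom constants that may change from line to line. Put
$$\ell=\sqrt{\log n},\qquad \varepsilon=h^{d+r}\ell,\qquad \rho=(h^r\ell)^{1/2}.$$

### 3.1 When No Reweighting Is Needed

**Theorem 1** (Equality). *Assume A1, and either*

*i) $f^{\mathcal D}>0$ on $\mathcal J$, or*

*ii) A2 holds and $r\ge3$.*

*Then eventually $\hat p_i=1/n$ for all $i$, so that $\hat f=\tilde f$.*

The first case is DPR's part i). The second gives their parts ii) and iii) for $r\ge3$, with $\Theta=Z_1=0$, under a hypothesis that can be met.

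### 3.2 Failure in Dimension One

**Theorem 2** (Lower bounds). *Assume A1, A2, and $r=1$. Eventually, every $F\in C^d(\mathcal J)$ with $F^{\mathcal D}\ge0$ on $\mathcal J$ satisfies*
$$\sup_{x\in\mathcal J,\ t(x)\ge c\rho}|F(x)-\tilde f(x)|\ge c\,h^{d+1}\sqrt{\log n},\qquad \|F-\tilde f\|_{L_2(\mathcal J)}\ge c\,h^{d+5/4}.$$

Taking $F=\hat f$ contradicts DPR's part ii). It also contradicts part iii), because $\rho/h^{1/2}\to\infty$ and $\tilde f$ is eventually bounded on $\mathcal J$. No other choice of feasible weights can help.

A concrete counterexample is $f(x)=(2+x^3)/4$ on $[-1,1]$, constrained to be nondecreasing on $[-1/2,1/2]$, with $K(x)=\frac{15}{16}(1-x^2)_+^2$ and $h=n^{-1/5}$.

The proof also locates an error. DPR's display (7.6) and Lemma 3 assert that, with high probability, $\tilde f^{\mathcal D}>0$ beyond a fixed multiple of $h^{1/2}$ from $z$. In fact, violations eventually occur at distances of order $h^{1/2}(\log n)^{1/4}$.

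### 3.3 Corrected Rates

**Theorem 3** (Feasible weights). *Assume A1, A2, and $r\le2$. If $r=1$, suppose that $\alpha>1/(2d+2)$. If $r=2$, suppose that $K$ itself is $\alpha$-Hölder. Eventually there are positive feasible weights $p^*$ such that*

*i) $\sup_x|\hat f(x|p^*)-\tilde f(x)|\le C\varepsilon$;*

*ii) $\hat f(x|p^*)=\tilde f(x)$ whenever $\operatorname{dist}(x,\mathcal X_0)>C\rho$.*

For $r=1$, Theorem 2 shows that both $\varepsilon$ and $\rho$ have optimal order. The extra condition then holds for every piecewise polynomial kernel allowed by A1, since one can take $\alpha=1$. The weights $p^*$ depend on $f$, but they yield bounds for estimators that do not.

**Corollary 1** (Consistency). *Under the conditions of Theorem 3, the following hold eventually.*

*i) The estimator $\hat f$ exists, and $\|\hat f-\tilde f\|_2\le C\varepsilon\rho^{1/2}=o(h^{d+(r+1)/2})$.*

*ii) If $r=1$, then $|\hat f-\tilde f|\le Ch^{d+1/2}\sqrt{\log n}$ on any fixed compact subset of the interior of $\mathcal J$.*

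*iii) If $r=1$, conclusions i) and ii) of Theorem 3 hold for any feasible weights that minimize*
$$D_*(p)=\max\Big\{\varepsilon^{-1}\sup_x|\hat f(x|p)-\tilde f(x)|,\ \rho^{-1}\operatorname{diam}\{X_i:p_i\ne1/n\}\Big\}.$$

Part i) recovers the claimed rate in the norm that DPR's estimator minimizes. For $r=1$ the bound is $Ch^{d+5/4}(\log n)^{5/8}$, which is optimal up to the logarithm by Theorem 2. Part iii) gives sharp versions of DPR's parts ii) and iii), at the price of changing the criterion.

## 4 Conclusion

Part i) of DPR's theorem holds under A1. Parts ii) and iii) are false for $r=1$ and vacuous as printed for $r\ge2$. Under A2 they hold for $r\ge3$.

For $r\le2$ our repair is partial. We have not determined the exact uniform rate of the minimizer of $D_{CM}$, nor proved a localization result for it. Our upper bounds in these dimensions also exclude the roughest kernels allowed by A1.

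## 5 Technical Appendix

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. Fix a compact neighborhood $\mathcal J^+$ of $\mathcal J$ in the interior of $\mathcal I$. We use two classical inequalities.

*Bernstein* (Boucheron, Lugosi, and Massart 2013, Chapter 2). A sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2by/3)\}$.

*Berry–Esseen* (Feller 1971, Section XVI.5). Consider $N$ i.i.d. variables with variance $\sigma^2>0$ and third absolute central moment $\beta$. The distribution function of their standardized sum is uniformly within $3\beta/(\sigma^3\sqrt N)$ of the standard normal distribution function $\Phi$.

### 5.1 Proof of Theorem 1

Lemma 1 bounds the noise, and Lemma 2 bounds the signal.

**Lemma 1.** *Let $\xi_1,\ldots,\xi_n$ be independent random functions on $\mathcal J^+$. Suppose that $N\ge\log n$ and, for all $x,y$,*
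$$|\xi_i(x)-E\xi_i(x)|\le b,\qquad \sum_i\operatorname{Var}\xi_i(x)\le Nb^2,\qquad |\xi_i(x)-\xi_i(y)|\le n^kb|x-y|^\alpha.$$
*Then $\sup_{\mathcal J^+}|\sum_i(\xi_i-E\xi_i)|\le Cb\sqrt N\ell$ with probability at least $1-n^{-3}$, where $C$ depends only on $k$, $\alpha$, and $\mathcal J^+$.*

*Proof.* At a fixed point, Bernstein's inequality bounds the probability of exceeding $Ab\sqrt N\ell$ by $2n^{-A^2/(2+A)}$. Take a net of mesh $n^{-(k+1)/\alpha}$ with polynomially many points, and choose $A$ large. Moving to the nearest net point changes the centered sum by at most $2b$. □

We record two consequences, using the Borel–Cantelli lemma. For nonrandom Borel sets $S=S_n$, put
$$e_S(x)=\int_SK_h(x-y)\,(P_n-P)(dy).$$
Apply Lemma 1 to $\xi_i(x)=n^{-1}\partial^sK_h(x-X_i)1_S(X_i)$, with $b=C/(nh^{r+|s|})$ and $N=Cnh^r$. Since $(nh^r)^{-1/2}\asymp h^{d+r}$, eventually
$$|e_S^{\mathcal D}|\le C_0\rho^2\quad\text{and}\quad |e_S|\le C_0\varepsilon\quad\text{on }\mathcal J^+. \tag{5.1}$$
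The constant $C_0$ does not depend on the sets $S$. The second bound requires $K$ itself to be Hölder, which is automatic for $r=1$.

Next take $\xi_i=1_Q(X_i)$. For any nonrandom family of at most $n$ sets $Q$ with $nP(Q)\ge\log n$, eventually all of them satisfy
$$|P_n(Q)/P(Q)-1|\le C\ell/\sqrt{nP(Q)}. \tag{5.2}$$

**Lemma 2.** *Under A1 and A2, $K_h*f^{\mathcal D}\ge c(t^2+h^2)$ on $\mathcal J$ for small $h$.*

*Proof.* Positivity off $\mathcal X_0$ forces $\partial_1^2f^{\mathcal D}>0$ on $\mathcal X_0$. Taylor's formula and compactness give $f^{\mathcal D}\ge ct^2$ on $\mathcal J$. Let $H$ be the Hessian of $f^{\mathcal D}$. By the symmetry of $K$, uniformly near $\mathcal X_0$,
$$K_h*f^{\mathcal D}(x)=f^{\mathcal D}(x)+\frac{h^2}2\int u^\top H(x)u\,K(u)\,du+o(h^2).$$
On $\mathcal X_0$ the integral equals $\partial_1^2f^{\mathcal D}(x)\int u_1^2K(u)\,du>0$. It is therefore at least $c$ on a fixed neighborhood of $\mathcal X_0$. On the rest of $\mathcal J$, the convolution converges uniformly to $f^{\mathcal D}\ge c$. □

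*Proof of Theorem 1.* By (5.1) with $S=\mathbb R^r$, eventually
$$\tilde f^{\mathcal D}\ge K_h*f^{\mathcal D}-C_0\rho^2\quad\text{on }\mathcal J. \tag{5.3}$$
In case i), the right side converges uniformly to $f^{\mathcal D}\ge c$. In case ii), it is at least $ch^2-C_0h^r\ell$, which is positive for large $n$. So the uniform weights are eventually feasible, and they are the only zero of $D_{CM}$. □

### 5.2 Proof of Theorem 2

Translate so that $z=0$. Keep just one component of $\mathcal D$, of order $d$ and with leading coefficient $a\ne0$. Here $d\ge1$, because $f(0)>0=f^{\mathcal D}(0)$.

Let $u$ be either $1$ or $\{\frac12\log(1/h)\}^{1/2}$, and let $\gamma>0$ be a constant chosen below. Inside $[\gamma\sqrt{uh},2\gamma\sqrt{uh}]$, choose $m\ge ch^{-1/2}$ disjoint windows $B_j=(y_j-2h,y_j+2h)$. With $M=K*K$, define
$$V_j=(K_h*\tilde f^{\mathcal D})(y_j)=\frac1{nh^{d+1}}\sum_{i:X_i\in B_j}Y_i,\qquad Y_i=h^{d+1}(M_h)^{\mathcal D}(y_j-X_i).$$
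Since $0\le f^{\mathcal D}(y)\le Cy^2$ near zero,
$$0\le EV_j=(M_h*f^{\mathcal D})(y_j)\le C_1\gamma^2uh.$$

Condition on which window, if any, contains each observation. The $V_j$ are then independent. By (5.2), we may assume that every window count lies between $nP(B_j)/2$ and $2nP(B_j)$, and so has order $nh$. The conditional mean of $V_j$ is $EV_j\cdot P_n(B_j)/P(B_j)\le2C_1\gamma^2uh$.

Within a window, the $Y_i$ are conditionally i.i.d. and bounded. They equal $aM^{(d)}(U_i)+O(h)$, where $U_i=(y_j-X_i)/h$ has density at least $c$ on $(-2,2)$. The continuous function $M^{(d)}$ vanishes at $\pm2$ but not identically, so $\operatorname{Var}Y_i\ge c$. As $(nh^{2d+1})^{-1/2}\asymp h$, the conditional standard deviation of $V_j$ is at least $2c_1h$.

For large $n$, neither $c_1$ nor $C_1$ depends on $\gamma$. Choose $\gamma$ so that $2C_1\gamma^2\le c_1$. The Berry–Esseen inequality then gives, conditionally,
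$$\Pr(V_j\le-c_1uh)\ge\Phi(-u)-C(nh)^{-1/2}\ge\Phi(-u)-Ch^{d+1}. \tag{5.4}$$
Call $B_j$ *bad* if $V_j\le-c_1uh$. If $B_j$ is bad and $F^{\mathcal D}\ge0$, then $K\ge0$ and integration by parts give
$$c_1uh\le\{K_h*(F-\tilde f)^{\mathcal D}\}(y_j)\le Ch^{-d-1}\int_{B_j}|F-\tilde f|.$$
Thus $|F-\tilde f|$ has average at least $cuh^{d+1}$ on each bad window, simultaneously for all admissible $F$.

For $u^2=\frac12\log(1/h)$ we have $\Phi(-u)\ge ch^{1/4}/u$, so the bound in (5.4) exceeds $h^{1/3}$ for large $n$. The conditional probability that no window is bad is at most $\exp(-ch^{-1/6})$, which is summable in $n$. Since $u\asymp\ell$ and $\sqrt{uh}\asymp\rho$, the first bound follows.

For $u=1$, the bound in (5.4) exceeds $0.15$ for large $n$. By Bernstein's inequality, at least $m/10$ windows are bad, except with summable probability $2e^{-cm}$. The Cauchy–Schwarz inequality on each bad window gives
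$$\int_{\mathcal J}(F-\tilde f)^2\ge cmh\cdot h^{2d+2}\ge ch^{2d+5/2}.\qquad\square$$

### 5.3 Proof of Theorem 3

*The weights.* By Lemma 2, fix $A$ so that $K_h*f^{\mathcal D}(x)\ge(C_0+1)\rho^2$ for $x\in\mathcal J$ with $t(x)>A\rho$. Let $S$ be the box of points within distance $2A\rho$ of $\mathcal X_0$ in the maximum norm. Partition $S$ into boxes $Q$ with sides between $\delta$ and $2\delta$, where $\delta^r=(\log n)^2/n$. Note that
$$\delta/h\asymp h^{2+2d/r}(\log n)^{2/r}\to0,\qquad h/\rho\to0.$$
By (5.2), eventually each cell contains $N_Q\asymp nP(Q)$ observations, and $\kappa=P_n(S)/P(S)$ satisfies $|\kappa-1|\le C\ell/\sqrt{n\rho}=o(\varepsilon)$. Define
$$p_i^*=\begin{cases}\kappa P(Q)/N_Q,&X_i\in Q,\\ 1/n,&X_i\notin S.\end{cases}$$
These weights are positive, are at most $C/n$, and sum to one.

*The remaining noise.* Put
$$R(x)=\sum_{i:X_i\in S}p_i^*K_h(x-X_i)-\kappa\{K_h*(f1_S)\}(x).$$
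Condition on which cell, if any, contains each observation. The weights are then fixed, the observations remain independent, and $R$ has mean zero.

Each term $p_i^*\partial^sK_h(x-X_i)$ differs from its conditional mean by at most $b=Cn^{-1}h^{-r-|s|}(\delta/h)^\alpha$. Only cells meeting $x+[-h,h]^r$ contribute, and they hold at most $N=Cnh^r$ observations. Lemma 1 shows that, eventually, on $\mathcal J^+$,
$$|R|\le C(\delta/h)^\alpha\varepsilon,\qquad |R^{\mathcal D}|\le C(\delta/h)^\alpha h^r\ell=o(h^2). \tag{5.5}$$
The last step holds for every $\alpha>0$ if $r=2$, and for $\alpha(2d+2)>1$ if $r=1$.

Set $W=R+(\kappa-1)K_h*(f1_S)$. Since $h^{-d}\varepsilon=\rho^2$, we have $W=o(\varepsilon)$ and $W^{\mathcal D}=o(\rho^2)$ uniformly on $\mathcal J^+$. Moreover,
$$\hat f(\cdot|p^*)=K_h*f+e_{S^c}+W=\tilde f-e_S+W. \tag{5.6}$$

*Feasibility.* Let $x\in\mathcal J$. If $t(x)\le A\rho$, the kernel window at $x$ lies in the interior of $S$. Lemma 2 and (5.5) give
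$$\hat f^{\mathcal D}(x|p^*)=\kappa(K_h*f^{\mathcal D})(x)+R^{\mathcal D}(x)\ge ch^2-o(h^2)>0.$$
If $t(x)>A\rho$, then (5.1) and (5.6) give
$$\hat f^{\mathcal D}(x|p^*)\ge(C_0+1)\rho^2-C_0\rho^2-o(\rho^2)>0.$$

*Size of the change.* Weights change only in $S$, and $h=o(\rho)$, which proves ii). In particular, the two estimates agree outside $\mathcal J^+$. Part i) now follows from (5.1) and (5.6). □

### 5.4 Proof of Corollary 1

i) The function $\hat f(\cdot|p^*)-\tilde f$ is bounded by $C\varepsilon$ and supported on a set of volume $O(\rho)$. Hence $D_{CM}(\hat p)\le D_{CM}(p^*)\le C\varepsilon^2\rho$.

ii) We use a one-sided interpolation argument of Landau–Kolmogorov type. Keep one component of $\mathcal D$ of order $d\ge1$, say $\sum_sa_s\partial^s$, and put $g=\hat f-\tilde f$. Feasibility and (5.1) give $g^{\mathcal D}\ge-C_2$ on $\mathcal J$.

Suppose that $[x-w,x+w]\subset\mathcal J$ and $0<w\le1$. Set $G(v)=g(x+wv)$ and $L_w=\sum_sa_sw^{d-s}\partial^s$. Then $L_wG\ge-C_2w^d$ on $[-1,1]$. Fix a smooth $\phi\ge0$ supported in $(-1,1)$ and equal to one on $B=[-1/2,1/2]$. Integration by parts gives
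$$\int_B|L_wG|\le\int\phi\,(L_wG+2C_2w^d)\le C\big(\|G\|_{L_2[-1,1]}+w^d\big).$$

The operator $L_w$ has fixed leading coefficient, and its fundamental solutions depend continuously on $w\in[0,1]$. Variation of constants therefore writes $G=G_0+G_1$ on $B$, with $L_wG_0=0$ and $\sup_B|G_1|\le C\int_B|L_wG|$. By compactness in $w$, the supremum and $L_2$ norms on $B$ are uniformly equivalent on the $d$-dimensional spaces $\ker L_w$. Consequently,
$$|g(x)|\le C\big(w^{-1/2}\|g\|_2+w^d\big).$$
Put $\eta=h^{d+5/4}(\log n)^{5/8}$ and $w=\eta^{2/(2d+1)}$. Part i) yields
$$|g(x)|\le C\eta^{2d/(2d+1)}\le Ch^{d+1/2}\sqrt{\log n}.$$

iii) With $\operatorname{diam}\emptyset=0$, the criterion $D_*$ is lower semicontinuous and coercive, so a feasible minimizer $p$ exists. It satisfies $D_*(p)\le D_*(p^*)\le C$, which gives the uniform bound.

If the uniform weights are feasible, then $p$ is uniform. Otherwise $\tilde f$ violates a constraint at some point, which lies within $C\rho$ of $z$ by (5.3) and Lemma 2. Some observation within $h$ of that point must be reweighted. The reweighted observations form a set of diameter at most $C\rho$, so all of them lie within $C\rho$ of $z$. □
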